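# The Exponential Price of an Unknown Horizon for Robust Monotonic Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that assigns tasks to strategic workers seldom knows how many tasks it will have. Esmaeili, Shin, and Slivkins identified properties that make a bandit algorithm both robust and performance incentivizing, but both of their algorithms take the horizon $n$ as input. We ask what it costs to remove this input. We consider algorithms that compete with the best honest arm whatever the other arms do, and under which better work by one arm never gives a competitor more pulls. With $k$ arms and a known horizon, UCB does this with regret $O(\sqrt{kn\ln n})$. We show that without the horizon the optimal regret rate is $2^{k/2}\sqrt n$, up to a polynomial in $k$ and a factor $\sqrt{\ln n}$. An exponential factor in $k$ remains necessary for every rate $n^\gamma$ with $\gamma<1$. The upper bound comes from a new algorithm that pardons unlucky arms one at a time.

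## 1 Introduction

An online labor market hands out tasks to workers who decide how well to do them. The platform wants its selection rule to reward good work. It also wants a revenue guarantee that survives irrational behavior. Since the market has no closing date, it wants both at every point in time.

Esmaeili, Shin, and Slivkins (2025) address the first two goals with *sharply adaptive, monotonic, and fair* (SAMF) bandit algorithms. Monotonicity drives their equilibrium results. It says that when an arm switches to its best performance, no competitor gains pulls. UCB has this property for every improvement in an arm's rewards, and we call that *full monotonicity*. However, their versions of UCB and $\epsilon$-greedy are tuned to a known horizon. In ordinary bandit problems this is harmless for worst-case regret, since one can replace $\ln n$ by $\ln t$ or use a doubling trick.

We show that here the horizon matters a great deal. Consider three requirements: robustness, full monotonicity, and independence of the horizon. Any two are compatible with regret $O(\sqrt{kn\ln n})$. All three can be met together, but only at a cost exponential in the number of arms.

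The reason is that an arm with an unlucky start must eventually get a second chance. Roughly, monotonicity forces the second chances of different arms to be so far apart that the elapsed time is squared between one and the next. Some arm therefore waits from round $t$ until about round $t^{2^k}$. Confidence intervals that stay valid for that long are wider by a factor $2^{k/2}$.

## 2 Related Work

The closest work is Esmaeili, Shin, and Slivkins (2025), from which we take the model and the SAMF properties. It builds on Feng, Parkes, and Xu (2020), who study arms that inflate rewards, and Braverman et al. (2019), who study arms that withhold them. Our regret upper bounds use the last-pull argument that Esmaeili et al. give for UCB.

Other monotonicity notions concern an arm's *own* allocation. Babaioff, Kleinberg, and Slivkins (2015) design bandit rules that are monotone in an agent's bid. A recent preprint (arXiv:2612.32604) obtains bid monotonicity with adversarial regret $O(\sqrt{kn\log(2k)})$. Nie et al. (2018) and Shin, Ramdas, and Rinaldo (2019) relate the bias of sample means to monotonicity of an arm's pull count in its own rewards. Our notion constrains each competitor separately. It resembles population monotonicity in apportionment, with independence of the horizon playing the role of house monotonicity (Balinski and Young 1982).

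There are also known limits on learning without the horizon. Salomon and Audibert (2011) study the tails of the regret, and Besson and Kaufmann (2018) study doubling tricks. Nearest in spirit to our lower bound, Gore and Kalyanakrishnan (2026) use a three-armed embedding to rule out polylogarithmic regret for index policies that see neither a clock nor the other arms. Our lower bound allows the algorithm to use the clock and the entire history. We know of no earlier result showing that an unknown horizon costs a factor exponential in $k$.

## 3 Model, Objectives, and Main Results

### 3.1 Model Details

**Rewards and Honest Agents:** There are $k\ge3$ arms, and one is pulled in each round. When pulled, arm $i$ draws a reward from a distribution on $[0,M_i]\subseteq[0,1]$ with mean $\mu_i$. It then adds positive or negative effort and delivers a value in $[0,M_i]$. The algorithm sees only delivered values. At least one arm is *honest*, meaning that its effort is never negative. We write $\mu_H$ for the largest mean of an honest arm, $T_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds, and $C_i(t)$ for its total effort.

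**Blind Observations and Tapes:** Each arm sees only its own history. Once its random draws are fixed, arm $i$ is therefore described by a *tape* $x_i=(x_{i,1},x_{i,2},\dots)$, where $x_{i,s}$ is the value it delivers on its $s$-th pull. The tapes and the algorithm's random seed determine the run.

**Horizon-Free Algorithms:** An algorithm is *horizon-free* if it does not receive $n$. It may use $k$, the round number, and all past observations.

### 3.2 Robustness Objective

Let $P(n)$ be the expected total value delivered in $n$ rounds. The *robust regret* is
$$R(n)=\sup\big(\mu_Hn-P(n)\big),$$
where the supremum is over all instances and strategy profiles. The quantity $\mu_Hn-P(n)$ is the sum of the *deficits*
$$\Delta_i(n)=\mathbb E\sum_{s\le T_i(n)}(\mu_H-x_{i,s})=(\mu_H-\mu_i)\,\mathbb E[T_i(n)]-\mathbb E[C_i(n)].$$
An algorithm is *sharply adaptive* if $\Delta_i(n)\le o(n)$ for every arm and profile. This is the form in which Esmaeili et al. use the property.

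### 3.3 Monotonicity Objective

**Definition 3.1 (Full Monotonicity).** An algorithm is *fully monotonic* if, for every seed, all tapes, and every round $t$, raising entries of one tape $x_i$ does not increase $T_j(t)$ for any $j\ne i$.

Since the counts sum to $t$, such a change does not decrease $T_i(t)$. The monotonicity of Esmaeili et al. is the special case in which every entry is raised to $M_i$. The two definitions coincide if an arm's ceiling may vary from one task to the next.

An algorithm is *fair among the top arms* (FATA) if arms that always deliver the largest reward have expected pull counts within $o(n)$ of one another. It is *SAMF* if it is sharply adaptive, monotonic, and FATA.

### 3.4 Main Results

- **A Horizon-Free SAMF Algorithm:** In Section 4 we give a deterministic, horizon-free, fully monotonic SAMF algorithm with $R(n)=O\big(2^{k/2}\sqrt{kn\ln(kn)}\big)$.
- **An Exponential Lower Bound:** In Section 5 we show that every horizon-free, fully monotonic algorithm has $\limsup_n R(n)/\sqrt n\ge 2^{k/2}/(6k^8)$. For fixed $\gamma\in(1/2,1)$ and large $k$, the best constant in a guarantee $R(n)\le Kn^\gamma$ is $K=\exp(\Theta((1-\gamma)^2k))$.
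- **Failure of Anytime UCB:** In Section 6 we show that UCB with $\ln t$ in place of $\ln n$ violates even the original monotonicity, by a constant fraction of all pulls.

All proofs are in Appendix A.

## 4 Obtaining a Horizon-Free SAMF Algorithm

We first record that any two of the three requirements are cheap.

**Theorem 4.1.** *For $n\ge2$, the bound $O(\sqrt{kn\ln n})$ is achievable for each of the following:*

1. *the robust regret of a fully monotonic algorithm that knows $n$, namely UCB;*
2. *the robust regret of a horizon-free algorithm;*
3. *the regret of a horizon-free, fully monotonic algorithm when no arm modifies its rewards.*

To see why the three conflict, suppose a mediocre arm $A$ collects many pulls while two better arms $B$ and $C$ are out of favor. Then $B$ and $C$ get a second chance at the same time. Had $C$ started well, it would have taken those early pulls from $A$. But if $C$ quits after a fixed number of tasks, it ends with about the same count either way. The pulls that $A$ lost have then gone to $B$, which violates monotonicity.

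Our algorithm *pardons* one arm at a time. Before the next pardon, it slowly raises a floor under the other arms' counts until any such early advantage is erased. The floor is raised through two quotas, chosen to keep monotonicity exact in every round.

Fix $\gamma\in[1/2,1)$ and define
$$\Lambda=\gamma^{-(k+1)},\qquad \kappa=\frac{\ln k}{1-\gamma},\qquad b(s)=\sqrt{\frac{2\Lambda(\ln s+2\kappa)}{s}},\qquad I_i(s)=\frac1s\sum_{u\le s}x_{i,u}+b(s).$$
Each arm has a floor $f_i$ and a pardon point $a_i$. Its *score* is $\min_{a_i\le s\le T_i}I_i(s)$. Taking the running minimum of an index is a classical device (Weber 1992). Round $t$ is *special* if $\lfloor t^\gamma\rfloor>\lfloor(t-1)^\gamma\rfloor$.

**Algorithm 1: Staggered-UCB**

Pull each arm once. Set $t_0=k$ and $f_i=a_i=1$ for all $i$. Then run epochs $\ell=0,1,2,\dots$, where epoch $\ell$ starts after round $t_\ell$.

1. **Pardon.** Let $p=1+(\ell\bmod k)$. Set $a_p\leftarrow f_p$ and $q,w\leftarrow0$.
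2. **Phase 1** ends with its $t_\ell$-th special round. At the start of each special round, increase $w$ by one.
3. **Phase 2** consists of $t_\ell$ cycles, each ending with its $(k-2)$-th special round.
   - At the start of a cycle, set $q\leftarrow1$.
   - At the start of each special round, increase both $q$ and $w$ by one.
   - At the end of a cycle, increase $f_i$ by one for every $i\neq p$, decrease $w$ by $k-1$, and set $q\leftarrow0$.
4. Let $t_{\ell+1}$ be the last round of Phase 2.

In every round, pull the arm of highest score among those whose pull leaves both of the following quotas satisfied, breaking ties toward the lowest-numbered arm:
$$\big|\{i\ne p:T_i>f_i\}\big|\ge q,\qquad \sum_{i\ne p}(T_i-f_i)\ge w.$$

The schedule of $t_\ell,f_i,a_i,q,w$ does not depend on the rewards. Each cycle lowers $w$ by one in total. Thus $w\ge1$ at the start of every cycle, and $w=0$ at the end of every epoch.

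**Theorem 4.2.** *Staggered-UCB is a well-defined, horizon-free, fully monotonic SAMF algorithm. For every $n$,*
$$R(n)\le\sqrt{2\Lambda kn(\ln n+2\kappa)}+n^\gamma+2k.$$
*In particular, $\gamma=1/2$ gives $R(n)\le2^{k/2+1}\sqrt{kn\ln(k^4n)}+\sqrt n+2k$.*

The public-information equilibrium theorems of Esmaeili et al. ask only that the algorithm be SAMF. They therefore apply to this single algorithm at all horizons.

## 5 An Exponential Lower Bound

We now show that the exponential factor is unavoidable.

**Theorem 5.1.** *Every horizon-free, fully monotonic algorithm, randomized or not, satisfies the following.*

1. $\displaystyle\limsup_{n\to\infty}\frac{R(n)}{\sqrt n}\ge\frac{2^{k/2}}{6k^8}$.
2. *Fix $\gamma\in[1/2,1)$. If $R(n)\le Kn^\gamma$ for all $n$, then*
$$\ln K\ge\Big((1-\gamma)\ln\frac2{1+\gamma}-o(1)\Big)k,$$
*where the $o(1)$ term is independent of the algorithm and vanishes as $k\to\infty$.*

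Part 1 matches the exponential factor in Theorem 4.2. On its own it would leave room for a bound such as $\mathrm{poly}(k)\sqrt{n\ln n}$. Part 2 rules this out, and even rules out $\mathrm{poly}(k)\,n^{0.99}$.

**Proof Sketch and Interpretation.** A *sleeper* is an arm of mean $1/2$ with an unlucky start. Suppose a slightly worse arm $A$ obtains $m$ pulls against a field of sleepers. By round $km'$, where $m'\gg m$, some arm $C$ has $m'$ pulls. The main case is that $C$ is a sleeper.

Make $C$ quit after $m'$ pulls and repair its unlucky start. Robustness prevents $C$ from gaining much, so monotonicity prevents $A$ from losing much. Next lower $C$ to a mean between that of $A$ and $1/2$, which can only help $A$. Since $A$ is now clearly worse than $C$, it can keep its pulls only if $C$ has already quit. So $C$ is a suboptimal arm that obtains $m'$ pulls against the remaining sleepers.

Each step uses up at most one sleeper and, suitably normalized, almost squares the count. After $k-2$ steps a sleeper is still present, and the regret against it is doubly exponential in $k$. Its unlucky start must then be doubly exponentially unlikely, which forces the regret constant to be exponential.

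Combining the two theorems determines the order of the exponent for every polynomial rate above $\sqrt n$.

**Theorem 5.2.** *Fix $\gamma\in(1/2,1)$. Let $K^*$ be the infimum of all $K$ such that some horizon-free, fully monotonic algorithm has $R(n)\le Kn^\gamma$ for all $n$. As $k\to\infty$,*
$$(1-\gamma)\ln\frac2{1+\gamma}-o(1)\le\frac{\ln K^*}{k}\le(1-\gamma)\ln\frac1\gamma+o(1).$$

**Scope.** The lower bound invokes the regret guarantee only for Bernoulli arms, at most one of which quits. It does use Definition 3.1 in full. We do not know whether it extends to monotonicity in expectation, or to monotonicity only for switches to top performance. It also concerns guarantees that never expire: given a bound $N\ge n$, UCB tuned to $N$ has robust regret $O(\sqrt{kn\ln N})$. We leave open the factor $\sqrt{\ln n}$ in Theorem 4.2 and the exact exponent in Theorem 5.2.

## 6 Failure of Anytime UCB

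Anytime UCB (Auer, Cesa-Bianchi, and Fischer 2002) pulls each arm once. In each later round $t$ it maximizes the empirical mean plus $\sqrt{2\ln t/T_i(t-1)}$. This algorithm is not SAMF, even under the original definition.

**Theorem 6.1.** *For infinitely many $n$ there is a three-armed instance and a strategy profile with the following property under anytime UCB. If arm 3 switches to always delivering $M_3$, then $T_2(n)$ increases by at least $n/150$.*

## References

- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Babaioff, M.; Kleinberg, R.; and Slivkins, A. 2015. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2).
- Balinski, M.; and Young, H. P. 1982. *Fair Representation*. Yale University Press.
- Besson, L.; and Kaufmann, E. 2018. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.
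- Braverman, M.; Mao, J.; Schneider, J.; and Weinberg, S. M. 2019. Multi-armed bandit problems with strategic arms. *COLT*.
- Esmaeili, S. A.; Shin, S.; and Slivkins, A. 2025. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. *AAAI*. arXiv:2312.07929.
- Feng, Z.; Parkes, D.; and Xu, H. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*.
- Gore, A.; and Kalyanakrishnan, S. 2026. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.
- Nie, X.; Tian, X.; Taylor, J.; and Zou, J. 2018. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- *Optimal ex-post monotone allocation in adversarial multi-armed bandits.* 2026. arXiv:2612.32604.
- Salomon, A.; and Audibert, J.-Y. 2011. Robustness of anytime bandit policies. arXiv:1107.4506.
- Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.
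- Shin, J.; Ramdas, A.; and Rinaldo, A. 2019. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.
- Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4).

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

**Part 1.** Consider UCB with bonus $\sqrt{2\ln n/T_i}$ and ties broken toward the lowest-numbered arm. It leaves an arm only when that arm's index falls behind one it had been beating, and so reaches a new minimum. By induction, UCB always pulls the arm whose index has the highest running minimum.

Give each potential pull a priority equal to the running minimum just before it, with first pulls having priority $+\infty$. The first $t$ pulls are then the $t$ of highest priority. Raising tape $i$ raises only the priorities of arm $i$, so UCB is fully monotonic.

By Theorem B.1, with probability at least $1-n^{-3}$ the best honest arm's index never falls below $\mu_H$. In that event, every arm $i$ has index at least $\mu_H$ just before its last pull. Hence
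$$\sum_{s\le T_i(n)}(\mu_H-x_{i,s})\le\sqrt{2T_i(n)\ln n}+1.$$
Summing over arms gives $R(n)\le\sqrt{2kn\ln n}+k+1$. For $n<k$, here and in the other two parts, use the trivial bound $n$.

**Part 2.** Under anytime UCB, the best honest index is below $\mu_H$ in round $t$ with probability at most $t^{-3}$. If this happens at the last pull of arm $i$, that arm has at most $t$ pulls. The previous argument therefore applies with an extra $\sum_t t\cdot t^{-3}\le2$ per arm.

**Part 3.** In phase $r=1,2,\dots$, make the pulls that UCB with horizon $k2^r$ would make on the tapes *read from their beginning*. Every entry this simulation needs has already been observed. Each count is a sum of UCB counts, so the algorithm is fully monotonic. With unmodified rewards, the regret is the sum of gaps times expected counts. It is thus at most the sum of the bounds from Part 1 over the phases that have started, which is $O(\sqrt{kn\ln n})$. ∎

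### A.2 Proof of Theorem 4.2

Fix $n$. A *job* $(i,s)$, with $s\le n+1$, stands for the $s$-th pull of arm $i$. Its priority is $\min_{a_i\le u<s}I_i(u)$, or $+\infty$ if this range is empty. Order the jobs by decreasing priority, then by arm, then by $s$.

The jobs of each arm appear in their natural order, and the priority of an arm's next job is its score. The order is fixed within an epoch. A pardon can only raise priorities, and only those of arm $p$.

Let $J(t)$ be the set of jobs done by round $t$, and put
$$F=\{(i,s):s\le f_i\},\qquad X=\{(i,s):i\ne p,\ s>f_i\},\qquad Y=\{(i,f_i+1):i\ne p\}.$$
For $q\le w$, call a set $J$ of $t$ jobs *feasible* for $(f,q,w)$ if $F\subseteq J$, $|J\cap Y|\ge q$, and $|J\cap X|\ge w$. Equivalently, $J$ can be matched to the following $t$ slots:

- one slot for each job of $F$, accepting only that job;
- $q$ slots accepting jobs of $Y$;
- $w-q$ slots accepting jobs of $X$;
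- $t-|F|-w$ free slots, accepting any job.

When feasible sets exist, they are the bases of a matroid (Theorem B.2). Let $G_t(f,q,w)$ be its greedy base in the current order. By Theorem B.2(b), a greedy base remains greedy when the quotas are tightened, as long as it still satisfies them.

**Claim A.1.** *If one slot is added and all slots can still be filled, then the new greedy base contains the old one.*

*Proof.* Add a dummy job accepted only by the new slot. If the dummy is placed last in the order, the greedy base is the new one. If it is placed first, the greedy base is the old one together with the dummy. Moving the dummy from last to first only adds predecessors to the real jobs, so Theorem B.2(a) gives the inclusion. ∎

In epoch $\ell$, let $L=|J(t_\ell)\cap X|$, evaluated at the start of the epoch. Put $\bar w=\max(w,L)$ in Phase 1 and $\bar w=w$ in Phase 2. These agree at the end of Phase 1 because $L\le t_\ell$. The quota $L$ holds automatically throughout Phase 1, so replacing $w$ by $\bar w$ does not change the algorithm.

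**Claim A.2.** *An admissible pull always exists, and $J(t)=G_t(f,q,\bar w)$ for all $t\ge k$.*

*Proof.* At $t=k$ we have $J=F$. We check that each operation preserves the identity.

*A pardon.* Beforehand, $J=G_t(f,0,0)$ in the old order. We must show that $J=G_t(f,0,L)$ in the new order. Consider a feasible exchange of $u\in J\setminus F$ for $z\notin J$.

- If $z$ does not belong to arm $p$, then $u$ preceded $z$ in the old order, and it still does.
- If $z$ belongs to arm $p$, then so does $u$, because $|J\cap X|=L$. Again $u$ precedes $z$.

So $J$ is greedy by Theorem B.2(b).

*A round.* Exactly one slot is added. It is a $Y$-slot if $q$ increases, an $X$-slot if only $\bar w$ increases, and a free slot otherwise. The set $J(t-1)$ has a feasible extension by one job. Indeed, if the quota $q$ is unmet, some job of $Y$ is undone because $q\le k-1$, and that job works. Otherwise any undone job of $X$ works.

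By Claim A.1, the new greedy base is $J(t-1)\cup\{z\}$ for some $z$. By Theorem B.2(b), $z$ is the earliest job giving a feasible set. Whenever an undone job gives a feasible set, so does the next job of the same arm. Hence $z$ is the next job of the highest-scoring admissible arm, which is the algorithm's choice.

*The start of a cycle.* Since $w\ge1$, some arm $i\ne p$ has $T_i>f_i$. So $J$ already satisfies the tighter quota $q=1$.

*The end of a cycle.* Here $q=k-1$, so every feasible set contains $Y$. The update leaves the family of feasible sets unchanged. ∎

**Claim A.3.** *Staggered-UCB is fully monotonic.*

*Proof.* Raise tape $i$ and let $j\ne i$. In each epoch only the priorities of arm $i$ change, and they rise. So the jobs of arm $j$ only gain predecessors. By Theorem B.2(a), for fixed $(f,q,w)$, the number of jobs of arm $j$ in $G_t(f,q,w)$ does not increase.

In Phase 2 the parameters do not depend on the tapes, so $T_j(t)$ does not increase. This covers every round $t_\ell$ with $\ell\ge1$. Rounds $t\le t_0$ are trivial.

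Now let $t$ lie in Phase 1 of epoch $\ell$. Let $H=G_t(f,0,w)$, and let $H_j$ count the jobs of arm $j$ in $H$. There are two cases.

- If $|H\cap X|\ge L$, then $J(t)=H$.
- If $|H\cap X|<L$, then $\bar w=L$ and $|J(t)\cap X|=L$. Indeed, if this quota were slack, it would forbid no single exchange, and Theorem B.2(b) would give $J(t)=H$.

By Theorem B.2(b), each of $J(t_\ell)$, $H$, and $J(t)$ meets $X$ in an initial segment of $X$. Therefore
$$T_j(t)=\max\{T_j(t_\ell),H_j\}\quad(j\ne p),\qquad T_p(t)=\min\{T_p(t_\ell)+t-t_\ell,\ H_p\}.$$
For any $j\neq i$, neither $T_j(t_\ell)$ nor $H_j$ increases when tape $i$ is raised. So neither does $T_j(t)$. ∎

Next we show that no arm waits too long for its pardon.

**Claim A.4.** *We have $t_{\ell+1}\ge kt_\ell$. During epoch $\ell$, every arm $i$ satisfies $\ln t_{\ell+1}\le\Lambda(\ln a_i+2\kappa)$.*

*Proof.* There are $\lfloor t^\gamma\rfloor$ special rounds up to round $t$, and epoch $\ell$ contains $(k-1)t_\ell$ of them. This gives the first statement. It also gives
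$$t_{\ell+1}^\gamma<\lfloor t_\ell^\gamma\rfloor+(k-1)t_\ell+1\le kt_\ell,$$
and hence $\ln t_{\ell+1}+\kappa\le(\ln t_\ell+\kappa)/\gamma$.

If $\ell<k$, iterating gives $\ln t_{\ell+1}\le\Lambda(\ln k+\kappa)\le2\Lambda\kappa$.

If $\ell\ge k$, arm $i$ was pardoned in some epoch $\ell'\in[\ell-k+1,\ell]$. Its floor rose by $t_{\ell'-1}$ during the preceding epoch, so $a_i\ge t_{\ell-k}$. Iterating $k+1$ times gives $\ln t_{\ell+1}\le\Lambda(\ln a_i+\kappa)$. ∎

**Regret and sharp adaptivity.** Let $h$ be the best honest arm. Let $\mathcal B_\ell$ be the event that $I_h(s)<\mu_H$ for some $s\ge a_h$, where $a_h$ takes its value in epoch $\ell$. Arm $h$ delivers at least what it draws. Theorem B.1 and Claim A.4 therefore give
$$\Pr(\mathcal B_\ell)\le\sum_{s\ge a_h}e^{-4\Lambda(\ln s+2\kappa)}\le\sum_{s\ge1}t_{\ell+1}^{-2}s^{-2}\le2t_{\ell+1}^{-2}.$$

In a non-special round the quotas already hold, so the algorithm pulls the arm of highest score. Suppose the last such pull of arm $i$ among rounds $k+1,\dots,n$ occurs in epoch $\ell$, after $s$ earlier pulls of that arm.

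Outside $\mathcal B_\ell$, its score is at least $\mu_H$, and so $I_i(s)\ge\mu_H$. The first $s$ pulls then fall short of $s\mu_H$ by at most $s\,b(s)$. On $\mathcal B_\ell$ they fall short by at most $t_{\ell+1}$. Let $N_i$ count the pulls of arm $i$ in special rounds. Then
$$\sum_{s\le T_i(n)}(\mu_H-x_{i,s})\le\sqrt{2\Lambda T_i(n)(\ln n+2\kappa)}+N_i+1+\sum_\ell t_{\ell+1}\mathbf 1[\mathcal B_\ell].$$
This also holds if arm $i$ has no such pull.

The last sum has expectation at most $\sum_\ell2\cdot3^{-\ell-2}<1$, and $\sum_iN_i\le n^\gamma$. This proves sharp adaptivity. Summing over arms with the Cauchy–Schwarz inequality proves the bound on $R(n)$.

**Fairness.** The function $b$ is strictly decreasing because $2\kappa>1$. An arm that always delivers $v$ thus has score $v+b(T_i)$. Of two such arms, the one with more pulls is never chosen in a non-special round. Their counts therefore differ by at most $1+n^\gamma$. ∎

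### A.3 Proof of Theorem 5.1

We use two elementary facts. Both hold because an entry of a tape has no effect until it is read.

**Fact A.5.** *(a) Changing tape $i$ beyond position $m$ does not affect whether $T_i(n)\ge m$. If $T_i(n)<m$, it does not affect the first $n$ rounds at all.*

*(b) If the tape entries are independent, then $\Delta_i(n)=\sum_s\Pr(T_i(n)\ge s)\,(\mu_H-\mathbb E[x_{i,s}])$.*

Both parts of the theorem follow from one lemma.

**Lemma A.6.** *Consider a horizon-free, fully monotonic algorithm, and let $d=k-2$. Take positive integers $m_0\le\dots\le m_d$ and positive gaps $\eta_0,\dots,\eta_d$ with $\eta_0\le1/4$ and $\eta_{j+1}\le\eta_j/2$. Put*
$$\varepsilon_j=\frac{3R(km_{j+1})}{\eta_jm_j}+\frac{4\eta_jm_{j+1}}{m_j}.$$
*If $\sum_{j<d}k^{j+2}\varepsilon_j\le1/2$, then*
$$\eta_dm_d\le4k^{2d+2}\exp(4\eta_0^2m_0)\,R(km_d).\tag{1}$$

*Proof.* Let $U_{i,s}$ be independent and uniform on $[0,1]$. All runs below share these variables and the algorithm's seed. For arm $i$, define:

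- the *fair* tape, with entries $\mathbf 1[U_{i,s}\le1/2]$;
- the *level-$j$* tape, with entries $\mathbf 1[U_{i,s}\le1/2-\eta_j]$;
- the *sleeping* tape, which follows level $0$ for $s\le m_0$ and the fair tape afterwards.

A sequence of arms $\sigma=(i_0,\dots,i_j)$, with repetitions allowed, defines a configuration $x^\sigma$. Start with all arms sleeping. Then, for $u=0,\dots,j$ in turn, give arm $i_u$ its level-$u$ tape. We call $i_j$ the *leader*, and say that $\sigma$ *succeeds* if $T_{i_j}(km_j)\ge m_j$ on $x^\sigma$.

When all arms sleep, some arm $i_0$ has at least $m_0$ pulls by round $km_0$. By Fact A.5(a), the sequence $(i_0)$ succeeds.

*Step 1: extending a successful sequence.* Fix $\sigma=(i_0,\dots,i_j)$ with $j<d$ and leader $A$, and fix an arm $C$. Write $m=m_{j+1}$. Throughout this step, counts are taken at round $km$ and $R=R(km)$.

Say that the pair $(\sigma,C)$ *breaks* if $\sigma$ succeeds and $T_C\ge m$ on $x^\sigma$, but the sequence $(i_0,\dots,i_j,C)$ does not succeed. We show that
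$$\Pr\big((\sigma,C)\text{ breaks}\big)\le\varepsilon_j.\tag{2}$$

If $C$ is not sleeping in $x^\sigma$, then giving it the level-$(j+1)$ tape raises its entries. Its count does not fall, so the pair never breaks.

Suppose now that $C$ is sleeping, so that $C\ne A$. Keep the other tapes as in $x^\sigma$ and consider four tapes for $C$.

| Tape | First $m$ entries | Later entries |
|---|---|---|
| low | sleeping | zero |
| high | fair | zero |
| mid | level $j+1$ | zero |
| new | level $j+1$ | level $j+1$ |

Assume that the pair breaks. Since the algorithm is horizon-free, its run to round $km_j$ is a prefix of its run to round $km$. So $T_A\ge m_j$ on $x^\sigma$. We now pass through the four tapes.

- The low tape lies below the sleeping tape, so $T_A^{\rm low}\ge m_j$. Also $T_C^{\rm low}\ge m$ by Fact A.5(a).
- The high tape lies above the low tape. No arm other than $C$ gains, so $A$ loses at most what $C$ gains. Hence $T_A^{\rm high}\ge m_j-(T_C^{\rm high}-m)^+$.
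- The mid tape lies below the high tape, so $T_A^{\rm mid}\ge T_A^{\rm high}$.
- The extended sequence fails, so $T_C^{\rm new}<m$. By Fact A.5(a), $T_A^{\rm new}=T_A^{\rm mid}$.

Thus, whenever the pair breaks,
$$T_A^{\rm new}+(T_C^{\rm high}-m)^+\ge m_j.\tag{3}$$

We bound the unconditional expectation of each term. Replace the tapes of all arms other than $A$ and $C$ by zeros, one at a time. By full monotonicity, this can only increase both terms.

With the new tape, the result is an ordinary Bernoulli instance in which $C$ is honest and best. Fact A.5(b) gives $(\eta_j-\eta_{j+1})\,\mathbb E[T_A^{\rm new}]\le R$. Hence $\mathbb E[T_A^{\rm new}]\le2R/\eta_j$.

With the high tape, regard $A$ as honest, with mean $1/2-\eta_j\ge1/4$. Regard $C$ as a strategic arm that absorbs all its rewards after $m$ pulls. Fact A.5(b) gives
$$\tfrac14\,\mathbb E\big[(T_C^{\rm high}-m)^+\big]-\eta_jm\le R.$$
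Hence $\mathbb E[(T_C^{\rm high}-m)^+]\le R/\eta_j+4\eta_jm$. Markov's inequality applied to (3) now proves (2).

*Step 2: reaching the last level.* There are $k^{j+2}$ pairs at stage $j$. By (2), with probability at least $1/2$ no pair breaks. In every configuration, some arm has at least $m_{j+1}$ pulls by round $km_{j+1}$. So when no pair breaks, some sequence of length $d+1$ succeeds. It follows that one fixed sequence of this length succeeds with probability at least $1/(2k^{d+1})$.

*Step 3: the remaining sleeper.* That sequence has only $k-1$ entries, so some arm $B$ is still sleeping. Let $A$ be the leader, and replace all tapes other than those of $A$ and $B$ by zeros. Call the resulting law $\mathbb P$. By full monotonicity, the event $\mathcal E=\{T_A(km_d)\ge m_d\}$ has $\mathbb P(\mathcal E)\ge1/(2k^{d+1})$.

Let $\mathbb Q$ be the law obtained by giving $B$ its fair tape instead. The two laws differ only in $m_0$ Bernoulli entries, and the likelihood ratio $d\mathbb P/d\mathbb Q$ has second moment $(1+4\eta_0^2)^{m_0}$ under $\mathbb Q$. By the Cauchy–Schwarz inequality,
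$$\mathbb P(\mathcal E)^2\le\mathbb Q(\mathcal E)\exp(4\eta_0^2m_0).$$
Under $\mathbb Q$, arm $B$ is honest with mean $1/2$, so $\eta_dm_d\,\mathbb Q(\mathcal E)\le R(km_d)$. These three inequalities give (1). ∎

**Proof of Part 1.** Take any finite $K>\limsup_nR(n)/\sqrt n$. Set
$$\tau_j=k^{2^j+4j+15},\qquad\eta_j=2^{-j}\eta,\qquad m_j=\lceil K^2\tau_j/\eta_j^2\rceil,$$
and let $\eta\to0$. Then $R(km_j)\le(1+o(1))K^2\sqrt{k\tau_j}/\eta_j$, and the second term of $\varepsilon_j$ vanishes. Therefore
$$k^{j+2}\varepsilon_j\le k^{j+2}\,\frac{6\sqrt{k\tau_{j+1}}}{\tau_j}+o(1)=6k^{-j-3}+o(1).$$
The sum over $j$ is at most $1/3+o(1)$, so Lemma A.6 applies for small $\eta$. In the limit, (1) gives
$$\exp(4K^2k^{16})\ge\frac{\sqrt{\tau_d}}{4k^{2d+5/2}}=\frac{k^{2^{d-1}+5}}4\ge\exp(2^{d-1}).$$
Hence $K^2\ge2^{k-5}k^{-16}$, and so $K\ge2^{k/2}/(6k^8)$. ∎

**Proof of Part 2.** We may assume $K\ge1$, since the conclusion for $K=1$ excludes smaller values when $k$ is large. Fix $1<\rho<2/(1+\gamma)$ and put
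$$D=K^{1/(1-\gamma)},\qquad\beta=\frac{\rho(1-\gamma)}2,\qquad\delta=1-\frac{\rho(1+\gamma)}2>0.$$
Choose $c$, depending only on $\gamma$ and $\rho$, so large that $3^{-c\beta}\le1/4$, that $3^{-c\beta(\rho-1)}\le1/2$, and that $c\delta\rho^j\ge2j+7$ for all $j\ge0$. Set
$$\tau_j=k^{c\rho^j},\qquad\eta_j=\tau_j^{-\beta},\qquad m_j=\lceil D\tau_j\rceil.$$
The gaps satisfy the conditions of Lemma A.6, and $R(km_j)\le2kD\tau_j^\gamma$. Since $\rho\gamma+\beta-1=\rho-1-\beta=-\delta$, we have
$$\varepsilon_j\le(6k+8)\,\tau_j^{-\delta}\le9k^{-2j-6}.$$
Thus $\sum_jk^{j+2}\varepsilon_j\le1/6$, and the lemma applies. Using $4\eta_0^2m_0\le Dk^c$ and taking logarithms in (1), we get
$$Dk^c\ge(1-\gamma-\beta)\,c\,\rho^{k-2}\ln k-\ln(8k^{2k-1}).$$
Here $1-\gamma-\beta=(1-\gamma)(1-\rho/2)>0$. So for large $k$ we have $\ln D\ge k\ln\rho-O(\ln k)$, with a constant depending only on $\gamma$ and $\rho$. Since $\ln K=(1-\gamma)\ln D$ and $\rho$ can be arbitrarily close to $2/(1+\gamma)$, the claim follows. ∎

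### A.4 Proof of Theorem 5.2

The lower bound is Part 2 of Theorem 5.1. For the upper bound, run Staggered-UCB with parameter $\gamma$. If $n\le\Lambda$, then $R(n)\le n\le\Lambda^{1-\gamma}n^\gamma$. If $n>\Lambda$, write $u=n/\Lambda$. Theorem 4.2 gives
$$\frac{R(n)}{n^\gamma}\le\Lambda^{1-\gamma}u^{1/2-\gamma}\sqrt{2k(\ln u+\ln\Lambda+2\kappa)}+1+2k.$$
Because $\gamma>1/2$, the right side is $O(k\Lambda^{1-\gamma})$ uniformly in $u\ge1$, with a constant depending only on $\gamma$. Finally, $\ln\Lambda=(k+1)\ln(1/\gamma)$. ∎

### A.5 Proof of Theorem 6.1

Let $a$ be a large integer, and put $n=\lceil10e^{a/2+1}\rceil$ and $n'=\lfloor e^{a/2-1}\rfloor$. Arm 1 is honest and always delivers $1-1/a$. Arms 2 and 3 have $M_i=1$. Under profile $S$, both deliver $0$ on their first $a$ pulls and $1$ afterwards. Under $S'$, arm 3 always delivers $1$.

We first count the pulls of arm 1. Up to round $n'$, an arm that has delivered exactly $a$ zeros and nothing else has index at most $\sqrt{1-2/a}<1-1/a$, and so is not pulled. Hence $T_1(n)\ge n'-2a$ under $S$.

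Under $S'$, the index of arm 3 always exceeds $1$. The index of arm 1 exceeds $1$ only while $T_1<2a^2\ln n$. Hence $T_1(n)=o(n)$ under $S'$.

Next we show that $T_2(n)-T_3(n)=o(n)$ under both profiles. In a round $t\ge n/10$ we have $2\ln t\ge a+2$. If arm 2 or arm 3 has $s$ pulls, its index lies between
$$g(s)=(1-a/s)^++\sqrt{2\ln t/s}\qquad\text{and}\qquad1+\sqrt{2\ln t/s}.$$
The function $g$ satisfies the following bounds.

- For $s\le a$: $\ g(s)\ge\sqrt{1+2/a}\ge1+1/(2a^2)$.
- For $a<s\le a^3$: $\ g(s)\ge1+(\sqrt{a+2}-\sqrt a)/a^{3/2}\ge1+1/(2a^2)$.
- For $s>a^3$: $\ g(s)\ge1+(1-1/a)\sqrt{2\ln t/s}$.

In particular $g>1$, so $T_1(n)\le n/10+o(n)$. The more often pulled of arms 2 and 3 therefore has at least $0.4n$ pulls.

Consider that arm's last pull, made after $s$ earlier pulls. Its index is at most $1+\sqrt{2\ln t/s}$, which is below $1+1/(2a^2)$ for large $a$. By the three bounds, the other arm then has more than $a^3$ pulls, and in fact at least $(1-1/a)^2s$. This proves $T_2(n)-T_3(n)=o(n)$.

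Consequently $T_2(n)=(n-T_1(n))/2+o(n)$ under both profiles. Passing from $S$ to $S'$ increases it by at least $n'/2-o(n)=n/(20e^2)-o(n)$. This exceeds $n/150$ for large $a$. ∎

## B Useful Theorems

**Theorem B.1 (Hoeffding's Inequality).** *The average of $s$ independent $[0,1]$-valued variables of mean $\mu$ is below $\mu-\epsilon$ with probability at most $\exp(-2s\epsilon^2)$.*

**Theorem B.2 (Matroids; Schrijver 2003, Chapters 39–40).** *Suppose each of finitely many slots accepts a given subset of a finite ground set. Then the sets that can be matched into the slots are the independent sets of a matroid.*

*For any matroid with a totally ordered ground set, define the greedy base by scanning the elements in order and keeping each one that preserves independence. Then:*

*(a) An element is in the greedy base if and only if it is not in the span of its predecessors. In particular, an element outside the greedy base stays outside if it only gains predecessors.*

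*(b) A base is the greedy base if and only if no exchange of one of its elements for an earlier element yields a base.*
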